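# Distribution-Specific Agnostic Boosting by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feldman (2009) proved that an $(\alpha,\gamma)$-weak agnostic learner over a fixed distribution can be boosted, in $O(\gamma^{-2})$ calls, to an $\alpha$-optimal agnostic learner over the same distribution. His proof, like that of Kalai and Kanade (2009), is a gradient descent on a smooth potential, interleaved with "balancing" steps that subtract the current classifier.

We give a short counting proof of the full theorem with no balancing steps. The algorithm keeps a sum of weak hypotheses and one counter. When the weak learner succeeds, its hypothesis is added to the sum. When it fails, the counter goes up by one. The analysis is a single induction, and the output is a threshold of the unweighted sum. The accuracy parameter is used only to choose that threshold. The algorithm adapts Holenstein's hard-core set construction (2005) so that the target density need not be known.

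## 1 Introduction

In the agnostic model of Haussler [9] and Kearns, Schapire and Sellie [16], labels are arbitrary and the learner competes with the smallest error $\Delta$ attainable in a concept class $C$. Ben-David, Long and Mansour [2] began the study of boosting in this model. Kalai, Mansour and Verbin [15] introduced $(\alpha,\gamma)$-weak agnostic learners, which must achieve error $1/2-\gamma$ when $\Delta\le 1/2-\alpha$, and boosted them to error $\Delta+\alpha+\epsilon$.

These algorithms change the distribution on the domain, so their weak learner must work for many distributions. Feldman [6] and, independently, Kalai and Kanade [13] showed that it suffices to change the labels. As a consequence, weak and strong agnostic learning are equivalent over every fixed distribution.

### 1.1 Our Results

We give a new proof of Feldman's main theorem [6, Theorem 1.1].

**Theorem 1.1** *There is an algorithm* `CountBoost` *with the following property. Let $C$ be any concept class, $D$ any distribution over $X$, and $\mathcal A$ an $(\alpha,\gamma)$-weak agnostic learner for $C$ over $D$ with running time $T$. Given $\mathcal A$,* `CountBoost` *is an $\alpha$-optimal agnostic learner for $C$ over $D$. It makes $\lceil 2/\gamma\rceil^2$ calls to $\mathcal A$ and takes time $\mathrm{poly}(T,1/\gamma,1/\epsilon)$. Its output has the form $\mathrm{sign}(g_1+\dots+g_s-\tau)$, where the $g_i$ are hypotheses returned by $\mathcal A$.*

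The last sentence is an addition to the original statement. In Feldman's algorithm, the balancing steps make the final hypothesis a nested circuit. The only outside fact we use is Hoeffding's inequality, for estimating errors from samples.

### 1.2 Techniques

Let $H$ be the sum of the hypotheses accepted so far, and let $\theta$ be the number of times the weak learner has failed. We treat $\theta$ as a target margin. An example $(x,b)$ keeps its label if its margin $bH(x)$ is at most $\theta$ plus a random offset. Otherwise it gets a random label.

We follow the expected amount by which the margin falls short of this offset target. A success lowers the shortfall. A failure raises it by exactly the fraction of labels kept. That fraction is below $2(\Delta+\alpha)$, or the weak learner would not have failed. Once the successes have cancelled the initial shortfall, what remains is therefore below $2\theta(\Delta+\alpha)$. But the shortfall of an example also bounds how many of the $2\theta$ thresholds between $-\theta$ and $\theta$ misclassify it. So one of these thresholds has error below $\Delta+\alpha$.

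### 1.3 Related Work

The proofs of Feldman [6], Kalai and Kanade [13], and Ghai and Singh [7] share one plan. They choose a smooth loss, bound its second-order change, and descend along either a weak hypothesis or the negated current classifier. They then convert approximate stationarity into an error bound. To make the number of calls independent of $\epsilon$, Feldman places the balancing steps in an inner loop with its own test, step size and $O(\epsilon^{-2})$ termination bound. Here a counter increment replaces all of the balancing, and the quantity we track is itself a bound on the error.

Two other routes are known. Calibrated multiaccuracy implies strong agnostic learning (see Casacuberta *et al.* [4]), with recalibration in the role of balancing. Brukhim *et al.* [3] avoid balancing by a reduction to online convex optimization. For their multiplicative notion of weak learning, this takes $O(\gamma^{-2}\epsilon^{-2})$ calls, so it does not give the bound of Theorem 1.1. Recent work [5, 7] concerns sample complexity, which we do not try to optimize.

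The closest ancestor of our algorithm is Holenstein's hard-core set construction [11]. It uses Impagliazzo's piecewise linear weights [12], and shifts them whenever their density falls below a prescribed value. Feldman [6, Section 4] observed that such constructions give agnostic boosters if that value is set to $2(\Delta+\alpha)$, which must then be known or searched for. We borrow the weights, the shift and the potential from these constructions, and Section 4 explains what we change.

Replacing labels by coin flips comes from [6, 13]. Gaining a factor of two by a random threshold comes from Kalai *et al.* [14], and similar rounding appears in [11]. Gopalan, Prabhakaran and Tankala [8] showed by convex duality that optimal hard-core density equals regularized hinge loss. They explain Holenstein's factor of two by this rounding. Our shortfall is a hinge loss too, but we need no duality.

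## 2 Preliminaries

Concepts and hypotheses are functions from a domain $X$ to $\{-1,1\}$. We write $z_+=\max(z,0)$, and $\mathbf 1[E]$ for the indicator of an event $E$. A *half-integer* is an element of $\mathbb Z+1/2$.

Hoeffding's inequality [10] says that the frequency of an event in $m$ independent trials differs from its probability by more than $\eta$ with probability at most $2e^{-2m\eta^2}$.

### 2.1 Agnostic Learning

We use the definitions of [6, 15]. For a distribution $A$ over $X\times\{-1,1\}$, let
$$\Delta(A,h)=\Pr_{(x,b)\sim A}[h(x)\ne b],\qquad \Delta(A,C)=\inf_{c\in C}\Delta(A,c).$$
A learner *over $D$* receives examples from an arbitrary $A$ whose marginal on $X$ is $D$. The label need not be a function of $x$.

- The learner is *$\alpha$-optimal agnostic* if, given $\epsilon>0$, it outputs $h$ with $\Delta(A,h)\le\Delta(A,C)+\alpha+\epsilon$.
- For $0<\gamma\le\alpha\le1/2$, it is *$(\alpha,\gamma)$-weak agnostic* if it outputs $g$ with $\Delta(A,g)\le 1/2-\gamma$ provided that $\Delta(A,C)\le1/2-\alpha$.

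As usual, a learner is given a confidence parameter $\delta$ and meets its guarantee with probability at least $1-\delta$. Time bounds suppress factors polynomial in $\log(1/\delta)$. The bound $T$ also covers reading an example and evaluating a weak hypothesis. If a run of $\mathcal A$ gives no hypothesis within time $T$, we take its output to be the constant $1$.

## 3 Agnostic Boosting

Let $A$ be the target distribution and let $k=\lceil2/\gamma\rceil$.

**Algorithm** `CountBoost`. Start with $H\equiv0$ and $\theta=0$, and repeat the following stage $k^2$ times.

1. Run $\mathcal A$ on the following distribution $A'$, obtaining a hypothesis $g$. Draw $(x,b)\sim A$ and an independent uniform $r\in\{0,\dots,k-1\}$, and let
$$Z=\theta+r-bH(x).$$
The example is $(x,b')$, where $b'=b$ if $Z\ge0$, and $b'$ is a fair coin otherwise.
2. Estimate $\Delta(A',g)$ within $\gamma/4$. If the estimate is at most $1/2-3\gamma/4$, the stage *succeeds* and we set $H\leftarrow H+g$. Otherwise it *fails* and we set $\theta\leftarrow\theta+1$.

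At the end, consider $h_\tau=\mathrm{sign}(H-\tau)$ for each half-integer $\tau$ with $|\tau|<k^2+1$. Estimate each $\Delta(A,h_\tau)$ within $\epsilon/2$, and output the hypothesis with the smallest estimate.

Only labels are changed, so every $A'$ has marginal $D$.

**Proof of Theorem 1.1:** Assume for now that all estimates are accurate and that every call to $\mathcal A$ meets its guarantee. Put $\beta=\Delta(A,C)+\alpha$. It suffices to show that some $h_\tau$ has error at most $\beta$. Both constant functions are among the $h_\tau$, so we may assume $\beta\le1/2$.

*What a stage tells us.* Let $p=\Pr[Z\ge0]$. Every function errs on a fair coin with probability $1/2$, so $\Delta(A',C)\le\Delta(A,C)+(1-p)/2$. If the stage fails, then $\Delta(A',g)>1/2-\gamma$, and hence $\Delta(A',C)>1/2-\alpha$. Together these give
$$p<2\beta\qquad\text{in a failed stage.}\tag{1}$$
If the stage succeeds, then $\Delta(A',g)\le1/2-\gamma/2$, that is, $\mathbf E[b'g(x)]\ge\gamma$. The coins contribute nothing to this expectation, so
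$$\mathbf E\big[\,b\,g(x)\,\mathbf 1[Z\ge0]\,\big]\ge 2/k\qquad\text{in a successful stage.}\tag{2}$$

*The induction.* Let $s$ be the number of successes so far. We claim that at all times
$$\theta\le s\qquad\text{and}\qquad \mathbf E[Z_+]<\frac k2+2\beta\theta-\frac sk .\tag{3}$$
Initially $\theta=s=0$ and $\mathbf E[Z_+]=\mathbf E[r]<k/2$.

A failure adds $1$ to the integer $Z$, so it adds exactly $p<2\beta$ to $\mathbf E[Z_+]$. It cannot occur when $\theta=s$, because then $|H|\le\theta$ and $p=1$, contradicting (1).

A success subtracts $u=b\,g(x)\in\{-1,1\}$ from $Z$. The cases $Z>0$, $Z=0$ and $Z<0$ show that
$$(Z-u)_+\le Z_+-u\,\mathbf 1[Z\ge0]+\mathbf 1[Z=0].$$
For each $(x,b)$, at most one value of $r$ gives $Z=0$, so $\Pr[Z=0]\le1/k$. By (2), $\mathbf E[Z_+]$ drops by at least $2/k-1/k=1/k$. This proves (3).

*Counting thresholds.* At the end $s+\theta=k^2$, so (3) gives $s\ge k^2/2$ and then $\mathbf E[Z_+]<2\beta\theta$. In particular $\theta>0$. Let $S$ be the set of the $2\theta$ half-integers in $(-\theta,\theta)$. If $\tau\in S$ and $h_\tau(x)\ne b$, then $bH(x)<b\tau<\theta$. There are $(\theta-bH(x))_+\le Z_+$ half-integers in this range. Therefore
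$$\sum_{\tau\in S}\Delta(A,h_\tau)\le\mathbf E[Z_+]<\beta\,|S|,$$
and some $h_\tau$ has error below $\beta$.

*Sampling and time.* There are $k^2$ calls and $3k^2+2$ estimates. Run each on fresh examples with confidence parameter $\delta'=\delta/(4k^2+2)$. By the union bound, our opening assumption holds with probability at least $1-\delta$. By Hoeffding's inequality, each estimate needs $O((\gamma^{-2}+\epsilon^{-2})\log(1/\delta'))$ examples. Processing an example takes $O(k^2)$ evaluations of weak hypotheses, so the total time is $\mathrm{poly}(T,1/\gamma,1/\epsilon)$. $\square$

**Remark 3.1** *The rule in step 1 also turns a label of a chosen point under $A$ into a label of that point under $A'$. The theorem therefore holds with membership queries as well, which is the form used in [6] to learn decision trees.*

## 4 Relation to Hard-core Set Construction

Boosting algorithms and hard-core set constructions are closely linked [17], and the link shows what our proof owes to earlier work. Averaged over $r$, the probability of keeping a label is $1$ for margins up to $\theta$, and then falls linearly to $0$. These are the shifted weights of Impagliazzo and Holenstein [12, 11]. The average of $Z_+$ over $r$ is the area under this ramp beyond the current margin, which is essentially their potential.

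There are three differences. First, the shift is triggered by the weak learner's failure, so no density is prescribed or estimated, and $\beta$ appears only in the analysis. Second, the exact cost of a shift and the inequality $\theta\le s$ give $k^2$ stages for every $\beta$ and $\epsilon$. Third, writing the potential as $\mathbf E[Z_+]$ makes the error bound a count of thresholds. No separate argument is needed to pass from an advantage on all dense sets to a predictor.

The proof also recovers the hard-core lemma with optimal density. For $M:X\to[0,1]$, call $\mathbf E_D[M]$ the *density* of $M$, and let $D_M$ be $D$ reweighted in proportion to $M$.

**Corollary 4.1** *Let $f$ be a Boolean function, $G$ a set of Boolean functions, and $\lambda,\gamma\in(0,1/2]$. Suppose that for every $M$ of density at least $2\lambda$, some $g\in G$ has $\Pr_{D_M}[g\ne f]\le1/2-\gamma$. Then some threshold $h$ of a sum of at most $\lceil1/(2\lambda\gamma)\rceil^2$ members of $G$ has $\Pr_D[h\ne f]<\lambda$.*

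**Proof:** Take $b=f(x)$, $\beta=\lambda$ and $k=\lceil1/(2\lambda\gamma)\rceil$, and run $k^2$ stages. In each stage let $M(x)=\Pr_r[Z\ge0]$, which has density $p$. Declare failure if $p<2\lambda$, so that (1) holds. Otherwise add to $H$ the function $g$ given by the assumption. Then $\mathbf E_D[Mfg]\ge2\gamma p\ge2/k$, which is (2). The induction and the threshold count used only (1), (2) and $\beta\le1/2$. $\square$

The corollary itself is not new, and Barak, Hardt and Kale [1] obtain a better dependence on $\lambda$.

## 5 Conclusions

Distribution-specific agnostic boosting with excess error $\alpha+\epsilon$ and $O(\gamma^{-2})$ calls needs only an unweighted vote and a count of failures. Each failure certifies that few labels were kept. Adding up these certificates bounds the total error of the thresholds of the vote, so the vote never has to be corrected during boosting.
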